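# A Statistical Query Lower Bound for Learning Sparse Bayesian Networks with an Inverse-Polylogarithmic Faithfulness Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-to-global algorithms aim to learn a faithful Bayesian network (BN) on $N$ variables at a cost that is exponential only in the largest Markov blanket size $l$. We show that no statistical query algorithm achieves this in the worst case, even when faithfulness holds with a margin. Suppose that the dependences which identify edges and V-structures have conditional mutual information at least $\lambda$, for conditioning sets of every size. For a fixed alphabet, small $\lambda$, and $l$ between a constant and $N^{1/7}$, we prove that finding one member of one Markov blanket has statistical query cost $2^{\Omega(\min\{\lambda^{-1/12},\,l\log N\})}$. Greedy growth and exhaustive search achieve $2^{O(\min\{\lambda^{-1},\,l\log N\})}\,\mathrm{poly}(N/\lambda)$. Thus a margin of $1/\log N$ allows polynomial cost, whereas a margin of $(l\log N)^{-12}$ already forces the cost $N^{\Theta(l)}$ of exhaustive search.

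## 1. Introduction

Exact BN structure learning scales poorly with the number of variables. Local-to-global methods respond by learning small neighborhoods and joining them (Margaritis & Thrun, 1999; Tsamardinos et al., 2006; Niinimäki & Parviainen, 2012). The graph growing algorithm GGSL of Gao et al. (2017) makes $O(N^2)$ calls to an exact learner on working sets of variables. Its authors assume faithfulness, and estimate an average cost that is exponential only in the neighborhood size $l$. Exhaustive search over neighborhoods, by comparison, costs $N^{O(l)}$.

In this paper, we ask whether faithfulness can guarantee such a gain, for GGSL or for any other method that works from estimated statistics.

The classical hardness results do not answer this question. The NP-hard instances of Chickering et al. (2004) are unfaithful (Claassen et al., 2013). Bresler et al. (2014) prove an $N^{\Omega(l)}$ statistical query lower bound for graphical models, but they use parities, in which neighbors are pairwise independent. Faithfulness excludes exactly this behavior.

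Lower bounds on the number of independence tests (Korhonen et al., 2024; Franquesa Monés et al., 2026) do allow faithful models. However, they do not apply to a learner that can compare the strengths of dependences, as score-based learners do.

There is also evidence for a positive answer. If tests of any order have unit cost, then $O(N^2)+N2^{O(l)}$ tests suffice (Mokhtarian et al., 2020). If neighbors retain conditional mutual information $\lambda$ under all conditioning, the entropy argument of Bresler (2015) bounds a greedy working set by $O(1/\lambda)$ variables. The resulting cost is quadratic in $N$ but exponential in $1/\lambda$, and one might hope to make it polynomial in both.

We show that this is impossible for statistical query algorithms. Our main result, Theorem 2, says that the better of greedy growth and exhaustive search is optimal, up to polynomial factors, constants in the exponent and the power of $\lambda$ in the exponent. The hard networks are faithful and strictly positive, use a fixed alphabet, and have a small blanket at every node. Two further results accompany it:

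- Theorem 1 gives an $N^{\Omega(l)}$ bound, for large fixed $l$, when every d-connection has margin $N^{-2}$.
- Corollary 2 shows that, at an inverse-polylogarithmic margin, even approximating the score with a sparse graph is hard in the same model.

**Notation:** Nodes are $x,y,z,v$, the variable at $v$ is $X_v$, and bold letters denote sets of nodes. Entropy $H$ and mutual information $I$ are in nats, and $\log$ has base 2. A *fair sign* is uniform on $\{\pm1\}$.

## 2. Technical Preliminaries

Let $P$ be a distribution on $N$ variables, each with $q$ values, that factorizes over a directed acyclic graph (DAG) $G$. It is *faithful* if its conditional independences are exactly the d-separations of $G$. The *Markov blanket* of a node consists of its parents, children and spouses. Two nodes form a *blanket pair* if one lies in the blanket of the other. A path $x-z-y$ is an *unshielded triple* if $x$ and $y$ are not adjacent.

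For $x,y\notin\mathbf S$, call $(x,y,\mathbf S)$ *critical* if one of the following holds:

1. $x$ and $y$ are adjacent.
2. Some unshielded triple $x\to z\leftarrow y$ has $z\in\mathbf S$.
3. Some unshielded triple $x-z-y$ has a non-collider $z\notin\mathbf S$.

The network has *margin* $\lambda$ if $I(X_x;X_y\mid X_{\mathbf S})\ge\lambda$ for every critical triple, whatever the size of $\mathbf S$. This is the quantitative form of adjacency and orientation faithfulness (Ramsey et al., 2006). Assumptions of this kind underlie finite-sample guarantees for structure learning (Kalisch & Bühlmann, 2007; Uhler et al., 2013).

Let $\mathcal B(N,l,\lambda)$ be the class of strictly positive, faithful networks with at least one edge, blankets of size at most $l$, and margin $\lambda$.

A *statistical query (SQ) algorithm* (Kearns, 1998; Feldman et al., 2017) adaptively chooses up to $r$ functions $\phi$ of all the variables, with values in $[0,1]$. For each, it receives a number within a tolerance $\tau$ of $\mathbb E_P\phi$. It may use randomness and unlimited computation, and must succeed with probability $2/3$ for all valid answers. Its *cost* is $r/\tau^2$, the number of statistics times the sample size needed to estimate one. Contingency tables, decomposable scores and averaged gradients can all be estimated in this way.

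For comparison, we first record two upper bounds. They follow from the arguments of Bresler (2015) and Spirtes et al. (2000).

**Lemma 1.** ***Greedy Growth and Exhaustive Search.*** *Fix $q$ and let $\lambda\le1$. The Markov equivalence class of a network in $\mathcal B(N,l,\lambda)$ can be learned at cost $N^22^{O(1/\lambda)}$, and also at cost $N^{O(l)}\lambda^{-4}$. The second method can be run on $2^{O(l)}\lambda^{-4}\log N$ samples.*

*Proof.* For $a,b\in[0,1]$,
$$|a\ln a-b\ln b|\le|a-b|^{1/2}.\tag{1}$$
So a conditional mutual information on $k$ variables can be estimated within $\lambda/4$ by $4q^k$ queries of tolerance $(\lambda/(16q^k))^2$. Declare dependence when the estimate exceeds $\lambda/2$.

For each $x$, grow a set by adding any node declared dependent on $x$ given the current set. Each addition lowers the conditional entropy of $X_x$ by at least $\lambda/4$, so there are at most $4\ln q/\lambda$ additions. By the margin, the final set contains all neighbors of $x$.

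For each pair, try all subsets of their two sets as separators. No adjacent pair is separated, and every other pair is separated by the parents of one of its members. By the margin, the middle node of an unshielded triple lies in an accepted separator exactly when it is a non-collider. This gives the skeleton and the V-structures.

The second method tries all separators of size at most $l$ instead. Its sample bound follows from Hoeffding's inequality. □

For lower bounds we use a form of the standard variance argument (Blum et al., 1994). Given a fixed distribution $P_0$, the *null run* of an algorithm answers each query $\phi$ with $\mathbb E_{P_0}\phi$ and is cut off after $r$ queries.

**Lemma 2.** ***Reduction to Two Samples.*** *Let $P$ be a random distribution, and let $X,X'$ be independent samples from the same $P$. Suppose that the law of $(X,X')$ is within total variation $\varepsilon$ of $P_0\otimes P_0$. Then, for each query $\phi$,*
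$$\Pr\big(|\mathbb E_P\phi-\mathbb E_{P_0}\phi|>\tau/2\big)\le8\varepsilon/\tau^2 .$$
*Hence, except with probability $8\varepsilon r/\tau^2$, the null run is a valid run on every distribution within total variation $\tau/2$ of $P$.*

*Proof.* Let $\bar\phi=\phi-\mathbb E_{P_0}\phi$. Then $\mathbb E(\mathbb E_P\bar\phi)^2=\mathbb E[\bar\phi(X)\bar\phi(X')]\le2\varepsilon$, and Markov's inequality applies. The queries of the null run do not depend on $P$, so a union bound gives the last claim. □

## 3. Hardness of Local-to-Global BN Structure Learning

We first show how to hide a network inside secret shares, and illustrate this on a chain. We then construct networks with a large margin and derive the lower bound.

### 3.1. Hiding the Local Structure

Divide $N=2mn$ nodes into $n$ *blocks* of $M=2m$ nodes, and let $D$ be a DAG on the blocks. Define $G$ by making each block a complete DAG and, for each edge $b\to b'$ of $D$, drawing all edges from $b$ to $b'$.

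A *block process* is a BN over $D$. Its variable at $b$ consists of a *state* $\sigma_b\in\Sigma$ and a *visible value* $Y_v\in\mathcal Y$ for each $v\in b$.

Identify $\Sigma$ with a subset of $\mathbb Z_Q$, where $Q=2|\Sigma|+1$. In each block, give $m$ nodes the sign $s_v=1$ and the other $m$ the sign $s_v=-1$. Given the process, draw *shares* $Z_v\in\mathbb Z_Q$ uniformly subject to
$$\sum_{v\in b}s_vZ_v=\sigma_b\quad\text{for every block }b.$$
The observed variables are $X_v=(Y_v,Z_v)$. A block is *full* for $\mathbf S$ if it is contained in $\mathbf S$. The *view* $O_{\mathbf S}$ consists of $Y_{\mathbf S}$ and the states of the full blocks.

**Lemma 3.** ***View of a Conditioning Set.*** *The law of $X$ factorizes over $G$, and*
$$I(X_x;X_y\mid X_{\mathbf S})\ge I(Y_x;Y_y\mid O_{\mathbf S}).$$

*Proof.* The variables of a block determine its state and visible values. So, given the earlier blocks, the law of a block depends only on its parent blocks. The chain rule within each block gives the factorization.

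A proper subset of a block's shares is uniform and independent of the process. Thus $X_{\mathbf S}$ determines $O_{\mathbf S}$, and given $O_{\mathbf S}$ it is independent of the process. The inequality follows by data processing. □

Next we show that relabeling the nodes hides the states. The idea of shuffling additive shares is due to Ishai et al. (2006). Here the states may also be correlated with the visible values.

**Lemma 4.** ***Shuffled Shares.*** *Let $m\ge m_0(|\mathcal Y|,Q)$. Let $(\sigma,Y)$ and $(\sigma',Y')$ have any joint law in which the sequence $W_v=(Y_v,Y'_v)$ is exchangeable. Draw their shares independently, and relabel the nodes of both by one uniformly random permutation. The result is within total variation $(2n)^{-m/4}$ of $W$ accompanied by independent uniform shares.*

*Proof.* Before the uniform permutation, we may apply a uniform permutation $\omega$ from the group that fixes the sequence $W$, without changing the final law. Since $W$ is exchangeable, it suffices to show that the shares are close to uniform after $\omega$, on average over $(W,\sigma,\sigma')$.

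Condition on these variables, and regard $(Z_v,Z_v')$ as an element of $\mathbb Z_Q^2$. Before $\omega$, the density of the shares has Fourier coefficients of modulus one on
$$\Xi=\{\xi:\ \xi_v=s_va_b\text{ for all }v\in b,\text{ for some }a_1,\dots,a_n\in\mathbb Z_Q^2\},$$
and zero elsewhere. Let $\Xi_k$ contain those $\xi$ with exactly $k$ nonzero $a_b$. Then $|\Xi_k|\le\binom nkQ^{2k}$.

Averaging over $\omega$ replaces each coefficient by the mean over its orbit $\mathcal O$, which has modulus at most $|\Xi\cap\mathcal O|/|\mathcal O|$. An orbit meets at most one $\Xi_k$. By Parseval's identity, the $\chi^2$ divergence from uniform satisfies
$$\chi^2\le\sum_{\mathcal O\ne\{0\}}\frac{|\Xi\cap\mathcal O|^2}{|\mathcal O|}\le\sum_{k=1}^n\sum_{\xi\in\Xi_k}\frac{|\Xi_k|}{|\mathcal O_\xi|}.$$

As $Q$ is odd, we can call exactly one of each pair $\pm a\neq0$ positive. For $\xi\in\Xi_k$, the set $\mathbf U$ of nodes at which $\xi_v$ is positive has size $km$. Let $N_w$ count the nodes with $W_v=w$, and let $u_w$ count those among them in $\mathbf U$. Counting the images of $\mathbf U$ gives $|\mathcal O_\xi|\ge\prod_w\binom{N_w}{u_w}$.

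By exchangeability, given $(N_w)$, the vector $(u_w)$ has probability $\prod_w\binom{N_w}{u_w}/\binom N{km}$. It takes at most $(km+1)^\kappa\le(m+1)^{k\kappa}$ values, where $\kappa=|\mathcal Y|^2$. Hence
$$\mathbb E\,|\mathcal O_\xi|^{-1}\le(m+1)^{k\kappa}\Big/\binom N{km}.$$

Choose $m_0\ge12$ so that $Q^4(m+1)^\kappa\le2^{m/4}$ for $m\ge m_0$. For $1\le k\le n$ we have $\binom N{km}\ge\binom{2n}k^m$ and $\binom{2n}k\ge\max\{2n,2^k\}$. Therefore
$$\mathbb E\chi^2\le\sum_{k=1}^n\binom{2n}k^{2-3m/4}\le(2n)^{3-3m/4}\le(2n)^{-m/2}.$$
The total variation is at most the square root of this bound. □

### 3.2. Case Study: A Chain of Blocks

Let $D$ be a directed path. Korhonen et al. (2024) use a similar randomly labeled graph against independence tests. We give it a distribution whose numerical values also conceal the labels.

**Theorem 1.** ***Hardness with a Margin on All d-Connections.*** *Let $m$ exceed an absolute constant, $n\ge100$ and $N=2mn$. There is a family of faithful networks with $q=27$ and blankets smaller than $6m$, in which every d-connected $(x,y,\mathbf S)$ has $I(X_x;X_y\mid X_{\mathbf S})\ge N^{-2}$. To find a blanket pair with probability $2/3$ on this family:*

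*(a) an SQ algorithm needs cost at least $(2n)^{m/4}/16$;*

*(b) an algorithm that receives, in each call, the exact joint distribution of $w$ variables of its choice needs at least $(N/w)^{2m}/(2n)$ calls.*

*Proof.* Choose a uniformly random pair of nodes and a fair sign $\theta$. Set $Y_v=\theta$ on the pair and $Y_v=0$ elsewhere. The state records how many chosen nodes have occurred so far, and also records $\theta$ when that number is one. This is a block process with four states. The family consists of all relabelings of the resulting network.

The graph has no V-structures, so d-separation is separation in its skeleton. If $x$ and $y$ are d-connected given $\mathbf S$, then no full block lies between them. When they are the chosen pair, the view therefore says nothing about $\theta$. Conditioning on a function of either argument cannot increase mutual information, so
$$I(Y_x;Y_y\mid O_{\mathbf S})\ge I(Y_x;Y_y\mid O_{\mathbf S},|Y_x|,|Y_y|)\ge\ln2\Big/\binom N2\ge N^{-2}.$$
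Lemma 3 gives the margin, and with it faithfulness.

Let $P_0$ be the law of $Y$ with independent uniform shares, and relabel the network at random. The output of the null run is a blanket pair with probability at most $6m/(N-1)<0.1$. Lemmas 2 and 4 give $2/3\le0.1+8(2n)^{-m/4}r/\tau^2$, which proves (a).

For (b), answer each call with the marginal of $P_0$. This answer is exact unless the chosen set contains a block, which has probability at most $n(w/N)^{2m}$. A union bound finishes the proof. □

### 3.3. Networks with a Large Margin

The chain has a small margin because only one pair is active in each sample. If many nodes show the same sign $\theta$, their dependence disappears once $\mathbf S$ reveals $\theta$. We will arrange that any $\mathbf S$ likely to reveal $\theta$ also reveals a one-time pad, which unlocks a direct dependence between neighbors. As in private circuits (Ishai et al., 2003), $\theta$ travels in shares, so that a few full blocks do not expose it.

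Fix $K\ge\max\{20,M\}$. Arrange the blocks, in order, into *rows* of $K$ blocks, and the rows into *stages* of $K$ rows. Assume that there are at most $2^{K/4}$ stages. Let $D$ have the edges
$$b-1\to b\qquad\text{and}\qquad b-K\to b.$$
Each block has at most six others in its blanket, so blankets in $G$ are smaller than $14m$.

The process depends on polynomials $f_t$ ($t\ge2$) and $g_t$ ($t\ge3$) of degree at most two on $\mathbb F_2^K$, indexed by stages. Put $g_1(\alpha)=\alpha_1$ and $g_2(\alpha)=\alpha_2$. The visible value is
$$Y_v=(A_v,B_v,E_v)\in\{0,\pm1\}^2\times\{\pm1\}^{23}.$$
Each of the following steps specifies a distribution and explains how the blocks generate it.

**Step 1: Columns.** A uniform *key* $\alpha\in\mathbb F_2^K$ and independent fair signs $\theta_1,\dots,\theta_K$ are drawn in the first row. Every block in column $i$ stores $\alpha_i$ and $\theta_i$, copied down the column. Let $\theta=\prod_i\theta_i$.

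**Step 2: Lights.** Each node is *lit* independently with probability $p=2^{-15}K^{-6}$. Set $A_v=\theta$ if $v$ is lit, and $A_v=0$ otherwise. A row is *open* if it contains a lit node.

Blocks in row $j$ store whether rows $j$ and $j+1$ are open. The first block of row $j$ draws the bit for row $j+1$, and block 1 also draws it for row 1.

- If row $j+1$ is open, row $j$ passes along the running product of the $\theta_i$.
- If row $j$ is open, it passes along $\theta$ and a bit recording whether a lit node has occurred. This suffices to draw its lights from their conditional law.
- If row 1 is open, block 1 draws $\theta$, the row keeps the running product, and block $K$ chooses $\theta_K$ to match.

Unused registers are blank. In particular, if rows $j$ and $j+1$ are closed, this step stores only that fact in row $j$.

**Step 3: Pads and marks.** The *pad* of stage $t$ is $h_t=(-1)^{g_t(\alpha)}$. Every block of stage $t$ stores $h_t$, $h_{t+1}$ and $f_t(\alpha)$, where these are defined. To start this, block 1 draws both $\alpha_1$ and $\alpha_2$.

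During stage $t$, two registers accumulate $f_{t+1}(\alpha)$ and $g_{t+2}(\alpha)$, starting from the constant terms. In the $j$th row of the stage, $\alpha_j$ is passed along from column $j$. The block in column $i\ge j$ adds $\alpha_j\alpha_i$ if that monomial occurs.

Each node is *marked* independently with probability $p'=1/(128K^4)$. An unmarked node has $B_v=0$. The first marked node of stage $t\ge2$ has $B_v=(-1)^{f_t(\alpha)}$. At every other marked node, $B_v$ is a fair sign. One stored bit records whether the stage has had a mark.

**Step 4: Links.** A *link* is a single block, an edge of $D$, or an unshielded triple of $D$. Its *support* consists of its blocks, omitting the middle block of a non-collider triple. Its *writer* is the last block of the support.

Since $D$ has degree at most four, a block lies in at most $1+4+6+12=23$ links. So each link can have its own coordinate of $E_v$ on each block of its support. When the link is fixed, we call this coordinate $e_v$. All coordinates start as independent fair signs.

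Among the links whose writer lies in stage $t$, one is chosen uniformly to be *live*. This choice is made sequentially, using one stored bit. Put $\gamma=h_t/(32M)$ for the live link, and $\gamma=0$ for the others.

Each link picks a uniformly random node from each block of its support, or two distinct nodes if the link is a single block. With probability $|\gamma|$, it resets $e_v$ at a picked node of the writer so that the product over the picked nodes equals the sign of $\gamma$.

The writer can do this by reading its parents, except in a non-collider triple. There the middle block stores a *relay sign*:

- In a chain, the middle block picks the node of the first block and stores its value.
- In a fork, the middle block stores a fair sign, and the earlier end uses it as the value of its picked node.

This completes the process. Both $|\Sigma|$ and $|\mathcal Y|$ are absolute constants. Given Steps 1–3 and the choice of live links, different links act independently. The values $e_v$ of one link then have density
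$$1+\gamma\,\Phi(e)\tag{2}$$
with respect to the uniform law, where $\Phi$ is the average, over the possible picks, of the product of the picked values.

Call the $f_t$ *separating* if, for every set of $8K$ stages $t\ge2$, at least $7/8$ of all keys are uniquely determined by their values $f_t(\alpha)$ on that set.

**Lemma 5.** ***Recovery of the Key.*** *Independent, uniformly random polynomials $f_t$ of degree at most two are separating with probability at least $0.99$.*

*Proof.* Any three distinct points of $\mathbb F_2^K$ are affinely independent. So, given four distinct points, a product of two affine functions can equal one at any chosen point and zero at the others. The values of a random polynomial are therefore 4-wise independent.

Fix $8K$ stages and reveal their polynomials in turn. Let $C$ be the number of pairs of keys not yet distinguished. The events that the next polynomial distinguishes these pairs have probability $1/2$ and are pairwise independent. Call a step *bad* if $C>2^{K-4}$ and more than $3C/4$ pairs remain. By Chebyshev's inequality, a step is bad with conditional probability at most $2^{6-K}$.

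Initially $C<2^{2K-1}$, so $3(K+3)\le4K$ steps that are not bad reduce $C$ to at most $2^{K-4}$. At that point at most $1/8$ of the keys are ambiguous. Failure thus requires $4K$ bad steps. A union bound over these steps and over the sets of stages bounds the failure probability by
$$(2^{K/4})^{8K}\cdot2^{8K}\cdot2^{(6-K)4K}=2^{8K(4-K/4)}<0.01.\qquad\square$$

Every critical $(x,y,\mathbf S)$ has a corresponding link. For adjacent nodes, it is their block or the edge between their blocks. Otherwise the nodes of the unshielded triple lie in three distinct blocks, which form an unshielded triple of $D$ with the same orientation.

**Lemma 6.** ***Dependence from a Known Pad.*** *Let $(x,y,\mathbf S)$ be critical, with the writer of its link in stage $t$. Suppose that a sign $\psi$ with $\mathbb E[\psi h_t]\ge1/4$ can be computed from the part of $O_{\mathbf S}$ produced by Steps 1–3. Then $I(Y_x;Y_y\mid O_{\mathbf S})=\Omega(K^{-12})$.*

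*Proof.* Let $R$ be the view with this link's values $e_v$ removed. If the link has a relay sign, then $z\notin\mathbf S$, so the middle block is not full and $R$ does not contain that sign. By (2), given $R$ the values $e_v$ have density $1+\mu\Phi$, where $\mu=\mathbb E[\gamma\mid R]$ and $|\mu|\le1/(32M)$.

The link is live with probability at least $1/(23K^2)$, independently of Steps 1–3. Hence
$$\mathbb E|\mu|\ge\mathbb E[\psi\gamma]\ge\frac1{4\cdot32M\cdot23K^2}.\tag{3}$$

Average out the values outside $\mathbf S\cup\{x,y\}$. The density becomes
$$a_0+a_1e_x+a_2e_y+a_3e_xe_y,$$
with coefficients that depend on $R$ and $e_{\mathbf S}$. We have $a_0\ge1/2$. A given node is picked with probability at most $2/M$, so $|a_1|,|a_2|\le2|\mu|/M$.

If two nodes are picked, then $|a_3|\ge|\mu|/M^2$. For a collider, $a_3=\mu M^{-3}\sum e_v$, summed over the nodes of $\mathbf S$ in the middle block. This sum is nonempty, so under the uniform law it is a nonzero integer with probability at least $1/2$. In both cases $\mathbb E_{\rm unif}|a_3|\ge|\mu|/(2M^3)$.

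Given $R$, the density of $e_{\mathbf S}$ is $a_0$, and $\mathrm{Cov}(e_x,e_y\mid O_{\mathbf S})=a_3/a_0-a_1a_2/a_0^2$. Therefore
$$\mathbb E\big[\,|\mathrm{Cov}|\ \big|\ R\big]=\mathbb E_{\rm unif}\Big|a_3-\frac{a_1a_2}{a_0}\Big|\ge\frac{|\mu|}{2M^3}-\frac{8\mu^2}{M^2}\ge\frac{|\mu|}{4M^3}.$$
Pinsker's and Jensen's inequalities give $I(e_x;e_y\mid O_{\mathbf S})\ge\frac12(\mathbb E|\mathrm{Cov}|)^2$. By (3), this is $\Omega(K^{-4}M^{-8})$, and $M\le K$. □

**Lemma 7.** ***Margin under Every Conditioning Set.*** *There is an absolute $c_1>0$ such that, if the $f_t$ are separating, the network has margin $2c_1K^{-12}$.*

*Proof.* Let $(x,y,\mathbf S)$ be critical, with the writer of its link in row $j$ and stage $t$. By Lemma 3, it suffices to bound $I(Y_x;Y_y\mid O_{\mathbf S})$. There are four cases.

*Case 1: Some full block lies in stage $t-1$ or $t$.* Its state contains $h_t$, and Lemma 6 applies.

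*Case 2: Every column contains a full block.* The view determines $\alpha$, and hence $h_t$. Lemma 6 applies again.

*Case 3: $|\mathbf S|\ge2^{12}K^5$.* A stage has at most $K^3$ nodes, so we can fix $\mathbf S'\subseteq\mathbf S$ outside stage 1 with $|\mathbf S'|=16K/p'=2^{11}K^5$. By Chebyshev's inequality, $\mathbf S'$ has fewer than $8K$ marks with probability at most $1/(4K)\le1/8$. The probability that a marked node of $\mathbf S'$ shares its stage with any other marked node is at most $|\mathbf S'|K^3p'^2=1/8$.

Outside these two events, the first $8K$ marked nodes of $\mathbf S'$ show the values $f_{t'}(\alpha)$ for $8K$ distinct stages. These stages are chosen independently of $\alpha$. Since the polynomials are separating, $B_{\mathbf S}$ yields a guess of $\alpha$ that is correct with probability at least $5/8$. The pad $\psi$ of the guessed key has $\mathbb E[\psi h_t]\ge1/4$, so Lemma 6 applies.

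*Case 4: None of the above holds.* Let $\mathcal E$ be the event that no node of $\mathbf S$ is lit and that, for each full block, its row and the next row are closed. The view determines whether $\mathcal E$ holds. There are at most $|\mathbf S|/M$ full blocks, so $\mathcal E$ requires at most $(2K+1)|\mathbf S|$ specified nodes to be unlit. Hence $\Pr(\mathcal E)\ge1/2$.

The nodes $x$ and $y$ lie in rows $j-2,\dots,j$. Rows $j-3,\dots,j$ lie in stages $t-1$ and $t$, and so contain no full block. Thus $\mathcal E$ does not constrain the lights of $x$ and $y$. With probability at least $p^2/2$, it holds and both nodes are lit.

On this event $A_x=A_y=\theta$. The only part of the view that depends on $\theta_1,\dots,\theta_K$ is then the list of $\theta_i$ for columns with a full block. Some column is missing, so $\theta$ is still a fair sign. It follows that
$$I(Y_x;Y_y\mid O_{\mathbf S})\ge I(A_x;A_y\mid O_{\mathbf S},|A_x|,|A_y|)\ge\frac{p^2\ln2}{2}=\Omega(K^{-12}).\qquad\square$$

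### 3.4. The Lower Bound

Define $P_0$ by drawing a fair sign $\theta$ and then generating all nodes and coordinates independently:

- $A_v$ equals $\theta$ with probability $p$, and is zero otherwise.
- $B_v$ is a fair sign with probability $p'$, and is zero otherwise.
- $E_v$ and $Z_v$ are uniform.

This distribution does not depend on the graph.

**Lemma 8.** ***Indistinguishability of Two Samples.*** *Let $m\ge m_0$. Choose the polynomials and the labeling uniformly and independently. Then the law of two samples from the resulting network is within total variation $2^{2-K}+(2n)^{-m/4}$ of $P_0\otimes P_0$.*

*Proof.* Except with probability $2^{2-K}$, the two keys differ in one of the coordinates $3,\dots,K$. Condition on this event. Their first two coordinates remain independent and uniform. Given the keys, each random polynomial takes independent uniform values on them. So all pads and all signs $(-1)^{f_t(\alpha)}$, in both samples, are independent fair signs.

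The values $A_v$ and $B_v$ therefore have their law under $P_0\otimes P_0$. Given the pads and live links, (2) shows that the $E$-coordinates of one sample have density
$$\prod_t\Big(1+\frac{h_t\Phi_t}{32M}\Big),$$
where $\Phi_t$ belongs to the live link of stage $t$. Averaging over the pads gives 1.

Thus, before relabeling, the visible values of the two samples have exactly their law under $P_0\otimes P_0$. This law is exchangeable, and Lemma 4 completes the proof. □

We can now prove the main result.

**Theorem 2.** ***Cost of Learning with a Margin.*** *There are absolute constants $q,l_0$ and $\lambda_0,c>0$ such that the following holds for $l_0\le l\le N^{1/7}$ and $0<\lambda\le\lambda_0$. Every SQ algorithm that finds a blanket pair on each network of $\mathcal B(N,l,\lambda)$ has cost at least*
$$2^{\,c\,\min\{\lambda^{-1/12},\ l\log N\}}.$$
*The same bound holds for learning the skeleton, the equivalence class, or the blanket of a given target.*

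*Proof.* Set
$$K=\big\lfloor\min\{(c_1/\lambda)^{1/12},\,l\log N\}\big\rfloor,\qquad m=\big\lfloor\min\{l,K\}/14\big\rfloor,\qquad N_*=\min\{N,2^{K/4}\}.$$
Taking $l_0$ large and $\lambda_0$ small makes $K$ and $m$ exceed any required constant, and gives $K^3\le\sqrt{N_*}$.

Let $N'=2mn$ be the largest multiple of $2mK^2$ that is at most $N_*$. Then $N'\ge N_*/2$ and $2n\ge\sqrt{N_*}$. Build the network of Section 3.3 on $N'$ fixed variables, with random polynomials and labels. Make the other variables isolated and uniform, both in this network and in $P_0$. All blankets are smaller than $14m\le l$.

For either value of $N_*$ we have $m\log N_*\ge K/15$. So Lemma 8 supplies the hypothesis of Lemma 2 with
$$\varepsilon\le2^{2-K}+N_*^{-m/8}\le2\cdot2^{-K/120}.\tag{4}$$

By Lemmas 5 and 7, the network has margin $2\lambda$ with probability at least $0.99$. For a fixed DAG and finite alphabets, the unfaithful parameters have Lebesgue measure zero (Meek, 1995). Conditional mutual information is continuous in the parameters. An arbitrarily small perturbation therefore puts each such network in $\mathcal B(N,l,\lambda)$. Take one of total variation at most $\tau/2$.

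Answer each query according to $P_0$ whenever that answer is valid. The output of the null run is independent of the labels, so it is a blanket pair with probability at most $14m/(N'-1)<0.1$. Lemma 2 now gives
$$0.99\cdot\tfrac23\le0.1+8\varepsilon r/\tau^2.$$
Hence $r/\tau^2\ge2^{K/120}/32$, which is the stated bound for a suitable $c$.

A skeleton or an equivalence class yields a blanket pair. So does the blanket of any fixed one of the $N'$ connected variables. □

### 3.5. Complexity and Performance Discussion

Throughout this section, $q$ is the constant of Theorem 2.

**Corollary 1.** ***No Cost Exponential Only in the Neighborhood Size.*** *For any function $F$, constant $C$ and $a<1/12$, no SQ algorithm learns every class $\mathcal B(N,l,\lambda)$ at cost $F(l)\,(N/\lambda)^C\,2^{\lambda^{-a}}$.*

*Proof.* Fix $l>\max\{l_0,C/c\}$, put $\lambda=(l\log N)^{-12}$, and let $N\to\infty$. The proposed cost is $N^{C+o(1)}$, whereas Theorem 2 requires $N^{cl}$. □

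The obstacle is not a shortage of data. Take $l=\lfloor\log\log N\rfloor$ and $\lambda=(l\log N)^{-12}$. The conditional probability tables have polylogarithmic size, and by Lemma 1 polylogarithmically many samples identify the equivalence class. Yet the SQ cost is $N^{\Theta(\log\log N)}$.

Gao et al. (2017) measure accuracy by score, so we also consider approximation. Define the *gain* of a DAG as $\sum_vI(X_v;X_{\mathbf{Pa}_v})$. This is the large-sample improvement in its BIC or BDeu score over the empty graph, per sample.

**Corollary 2.** ***Hardness of Approximating the Score.*** *After adjusting $l_0$ and $c$, let $l_0\le l\le N^{1/7}$ and $\lambda\le c_1(l\log N)^{-12}$. Suppose an SQ algorithm of cost at most $N^{cl}$ outputs a DAG with at most $l$ parents per node. Then, for some network in $\mathcal B(N,l,\lambda)$ and some valid answers, with probability at least $0.9$ its gain is at most $1/\log N$ times that of the true DAG.*

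*Proof.* Use the networks of Theorem 2. Now $K=\lfloor l\log N\rfloor$ and $N_*=N$.

The true gain is $\sum_vH(X_v)-H(X)$. Before perturbation, on the $N'$ connected nodes, we have $H(X_v)=H(Y_v)+\ln Q$ and
$$H(X)\le\sum_vH(Y_v)+n\ln|\Sigma|+(N'-n)\ln Q.$$
So the true gain is at least $n\ln2$, and at least $n\ln2-1$ after a small enough perturbation.

Under $P_0$ the variables are independent given $\theta$. Every DAG therefore has gain at most $\sum_vI(X_v;\theta)=N'p\ln2\le nK^{-5}\ln2$ under $P_0$.

The gain of the null run's output is determined by at most $L=3Nq^{l+1}$ cell probabilities. Treat these as further queries of tolerance $L^{-2}$, and keep the perturbation below half this tolerance. By Lemma 2 and (1), except with probability $8L^5\varepsilon$, the gain is within 1 of its value under $P_0$.

By (4), both this probability and $8\varepsilon N^{cl}$ are below $0.01$ when $l_0$ is large and $c$ is small. Including the failure probability in Lemma 5, the ratio of gains is at most
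$$\frac{nK^{-5}\ln2+1}{n\ln2-1}\le\frac1{\log N}$$
with probability at least $0.97$. Averaging over the networks gives the claim. □

Finally, Theorem 1(b) applies to the infinite-data setting in which GGSL was analyzed. Consider any scheme that makes $O(N^2)$ calls, each using only the joint distribution of its working set. On some faithful network with blankets smaller than $6m$, it either fails or uses a working set of $\Omega(N^{1-3/(2m)})$ variables.

## 4. Discussion and Conclusion

We have shown that, for SQ algorithms, the worst-case advantage of local learning over exhaustive search depends on the faithfulness margin. For large fixed $l$, a margin of $\omega(1/\log N)$ allows cost $N^{2+o(1)}$. A margin of $(l\log N)^{-12}$ forces cost $N^{\Theta(l)}$. Small neighborhoods and faithfulness therefore do not, by themselves, guarantee the speedup that local-to-global methods seek.

The results have limits. The powers $1/12$ and $1$ in the lower and upper bounds do not match. The constants $q$ and $l_0$ are large, and the probabilities in Theorem 2 are positive but not bounded away from zero. The inverse-polylogarithmic margin is proved for critical triples, while for all d-connections we obtain only $N^{-2}$. Lastly, SQ bounds do not cover algorithms that exploit individual samples, for instance by algebraic elimination. We have not proved hardness against such algorithms.
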